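\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\widetilde{O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Beyond Second Order Bounds:\\ Contextual Bandits with Function Approximation and Equal Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
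\maketitle

\begin{abstract}
When all rewards in a contextual bandit have the same unknown variance $\sigma^2$, the best known regret bound for a class $\F$ of eluder dimension $d$ is $\Ot(\sigma\sqrt{d\log(|\F|)T}+d\log|\F|)$. Its leading term is sharp for the worst noise law. We ask for which noise laws it is sharp. The answer is governed by $\rho^2=\min_c\Var(\xi+c\xi^2)$, the part of the variance of the noise $\xi$ that its square does not explain. Skewness makes $\rho$ smaller than $\sigma$, and can make it zero. If $\sigma$ is known, the optimal leading term is $\rho\sqrt{d\log(|\F|)T}$. If $\sigma$ is unknown, two more terms appear, of orders $\sigma^{1/3}\rho^{2/3}d^{1/6}\sqrt T$ and $(dT)^{1/4}$, and we prove that both are necessary. One algorithm attains these rates with no model of the noise, and its bound is never worse than the second order bound. For asymmetric two-valued noise, the smallest regret a learner can certify is polylogarithmic, $\widetilde\Theta(T^{1/4})$ or $\widetilde\Theta(\sqrt T)$, according to whether the variance is known, unknown but constant, or allowed to change.
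\end{abstract}

\section{Introduction}

Systems that recommend content or assign treatments must learn from the outcomes of their own decisions. Contextual bandits are the standard model of this task. In each round a learner sees a context, chooses an action and receives a noisy reward. Under function approximation, the mean reward is only known to lie in a class $\F$. Russo and Van Roy~\cite{RV} showed that optimism combined with least squares then has regret $\Ot(\sqrt{d\log(|\F|)T})$ after $T$ rounds, where $d$ is the eluder dimension of $\F$.

Second order bounds refine this guarantee by replacing $T$ with the sum of the noise variances. They are known for linear rewards~\cite{SAVE}, for classes that model the whole reward distribution~\cite{Dist}, and for general classes of mean rewards~\cite{Pac,Jia,Ye}. Pacchiano~\cite{Pac} singles out the case in which every round has the same variance $\sigma^2$. Using uncertainty filtered least squares, that work obtains
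\begin{equation}\label{eq:old}
\Ot\left(\sigma\sqrt{d\log(|\F|)T}+d\log|\F|\right),
\end{equation}
whether or not $\sigma$ is known. Variance dependent lower bounds~\cite{Jia,HG} suggest that the leading term is final. Those lower bounds, however, get to choose the noise law. We ask:
\begin{center}
\emph{For which noise laws is \eqref{eq:old} sharp, and does it really cost nothing not to know the common variance?}
\end{center}

The analysis in~\cite{Pac} uses equality of the variances only to estimate a confidence radius. Equality is also information about the mean, because it gives the squared residuals a constant expectation. In offline parametric regression, the second-order least squares estimator of Wang and Leblanc~\cite{WL} uses this to improve on least squares when the noise is skewed, and Kim and Ma~\cite{KM} proved that it is asymptotically efficient. For slope parameters, the variance $\sigma^2$ is replaced by
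\begin{equation}\label{eq:rho}
\rho^2=\min_{c\in\mathbb R}\Var(\xi+c\xi^2)=\sigma^2\left(1-\frac{\text{skewness}^2}{\text{kurtosis}-1}\right).
\end{equation}
This is the classical idea behind our work. For many laws it gains only a constant factor. The gain is unbounded when the noise is mostly due to a hidden binary event, such as an outage that occurs with probability $p\ne1/2$ and lowers the reward by a fixed amount. Then $\sigma$ is of constant order, while $\rho$ is at most of the order of the remaining measurement noise.

The obstacle in bandit problems is that an error in the variance can be offset by adding a constant to the reward function. With $\sigma$ unknown, mean rewards therefore cannot in general be estimated faster than $\sigma/\sqrt T$, and summing confidence widths cannot improve on~\eqref{eq:old}. A constant does not change the best action, but the eluder dimension of $\F$ modulo constants can be far larger than $d$. We determine what this costs.

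Higher moments have been used in multi-armed bandits one arm at a time~\cite{HT,Lat}, without a constraint linking the arms. Recent work exploits other side information, namely the exact range of the noise~\cite{XL}, or rounds of unusually small variance when the action set is fixed~\cite{Barrier}. We know of no earlier regret bound that gains from skewness through a shared variance.

\paragraph{Contributions.} With known variance we prove~\eqref{eq:old} with $\rho$ in place of $\sigma$ (Theorem~\ref{thm:known}). With unknown variance we prove the same bound plus terms of orders $\sigma^{1/3}\rho^{2/3}d^{1/6}\sqrt T$ and $(dT)^{1/4}$ (Theorem~\ref{thm:unknown}). These terms vanish for linear classes. Contexts and noise laws may be chosen adaptively. We show that both $\sqrt T$ terms are optimal up to logarithms near every bounded noise law with at least three support points (Theorem~\ref{thm:lowergeneral}), and that the exponent $1/4$ is optimal (Theorem~\ref{thm:lowertwo}). So the leading term of~\eqref{eq:old} is sharp near such a law exactly when $\rho$ is comparable to $\sigma$, and otherwise knowing $\sigma$ can be worth a polynomial factor.

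We borrow several tools. Our confidence sets come from betting tests~\cite{WR}, with bets clipped in the direction of a rival function as in Li and Jun~\cite{LJ}. We filter rounds by uncertainty as in~\cite{Pac}, and cancel an unknown offset by randomizing between actions as in~\cite{KWS,KK}. The new steps are a test that compares candidate variances at no cost in $\log|\F|$, an eluder argument that treats all candidate variances at once, and a class of functions showing that the result is tight.

\section{Problem Definition}

In round $t\le T$ the learner sees a context $x_t$, plays an action $a_t$ and observes $r_t=f_\star(z_t)+\xi_t$, where $z_t=(x_t,a_t)$. The context may depend on the past, and the law of $\xi_t$ on the past and $z_t$. We write $\EE_t$ and $\Var_t$ for the mean and variance given the past and $z_t$. Each $f\in\F$ has a greedy action $\pi_f(x)\in\arg\max_af(x,a)$, and
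\[
\regret(T)=\sum_{t=1}^T\big[f_\star(x_t,\pi_{f_\star}(x_t))-f_\star(z_t)\big].
\]
Our assumptions are those of~\cite[Section 5.2]{Pac}, with the range scaled to one.

\begin{assumption}[Realizability and Boundedness]\label{as:basic}
The class $\F$ is finite and known, $f_\star\in\F$ and $\EE_t\xi_t=0$. Moreover $|r_t|$, $|\xi_t|$, $|f|$ and $|f-g|$ are at most $1$ for all $t$ and all $f,g\in\F$.
\end{assumption}

\begin{assumption}[Equal Variances]\label{as:equal}
There is a constant $\sigma\geq0$ with $\EE_t\xi_t^2=\sigma^2$ for all $t$.
\end{assumption}

\begin{definition}
A pair $(c,\rho)\in\mathbb R\times[0,\infty)$ is \emph{admissible} if $\Var_t(\xi_t+c\xi_t^2)\le\rho^2$ almost surely for all $t$. We put $B_c=1+|c|$.
\end{definition}

The pair $(0,\sigma)$ is always admissible, and the learner is never told any other. Our upper bounds increase with $|c|$ and $\rho$, so in their proofs we fix an admissible pair with $\rho\le\sigma$.

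\begin{definition}[Eluder dimension~\cite{RV}]
A point $z$ is \emph{$\epsilon$-independent} of $z_1,\dots,z_n$ if some $f,g\in\F$ satisfy $\sum_i(f-g)(z_i)^2\le\epsilon^2$ and $|(f-g)(z)|>\epsilon$. The number $d_{\rm eluder}(\F,\epsilon)$ is the greatest length of a sequence in which, for one $\epsilon'\ge\epsilon$, each point is $\epsilon'$-independent of the earlier ones.
\end{definition}

The uncertainty radius of $\G\subseteq\F$ is $\omega(z,\G)=\max_{f,g\in\G}(f-g)(z)$. For $\delta\in(0,1)$ we set
\[
d=\max\{1,d_{\rm eluder}(\F,1/T)\},\qquad L_0=60\log(2T/\delta),\qquad L=L_0+2\log|\F|.
\]
The symbol $\lesssim$ hides universal constants, and $\Ot$ also hides powers of $L_0$. A number is \emph{dyadic} if it is an integer power of $2$.

Our algorithm also outputs a \emph{certificate}, that is, a number $\widehat R_T$ computed from the data that bounds its regret with high probability (compare~\cite{Dann}). For optimistic algorithms, the sum of the uncertainty radii is such a number.

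\begin{theorem}[Simplified]\label{thm:simple}
There is an algorithm with inputs $\F,T,\delta$ such that, for each admissible $(c,\rho)$, with probability at least $1-\delta$,
\[
\regret(T)\le\widehat R_T=\Ot\left(\rho\sqrt{dLT}+B_cdL+\sigma^{1/3}\rho^{2/3}d^{1/6}\sqrt T+\sqrt{\sigma B_c}\,(dT)^{1/4}\right).
\]
If the algorithm is also given $\sigma$, the last two terms can be deleted.
\end{theorem}

\section{Confidence Sets from Two Moments}\label{sec:alg}

The learner receives a set $S\subseteq[0,1]$ containing $\sigma^2$. It is $\{\sigma^2\}$ if the variance is known and $[0,1]$ otherwise. We maintain a set $\CC_t\subseteq\F\times S$ of candidates $(f,s)$ for $(f_\star,\sigma^2)$. Define
\[
q_s(y)=\alpha y+\gamma(y^2-s),\qquad \Phi_t(X)=\sum_{i<t}(X_i-X_i^2),\qquad \clip(y)=\max\{-1,\min\{1,y\}\}.
\]
For the true candidate, $q_s(r_i-f(z_i))$ has conditional mean zero whatever $\alpha$ and $\gamma$ are. A large value of $\Phi_t$ on such terms is evidence against a candidate.

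We group candidates by variance. A \emph{cell of level $j$} is an interval in the partition of $[0,1]$ into $2^j$ equal parts, where $1\le2^j\le(2T)^4$. For a cell $J$ let
\[
\G_i(J)=\{f:(f,s)\in\CC_i\text{ for some }s\in J\},
\]
and let $f_i^J$ be its first element in a fixed order. For cells $J,J'$, a dyadic $\eta\in[1/T,1]$ and $u\in\eta\mathbb Z\cap[-1,1]$, define the filter
\[
I_i(J,J',u,\eta)=\one\left\{\omega(z_i,\G_i(J))\le\eta,\ \ \omega(z_i,\G_i(J'))\le\eta,\ \ |f_i^{J'}(z_i)-f_i^J(z_i)-u|\le\eta\right\}.
\]
The filter is zero if either set is empty. A pair $(f,s)\in\F\times S$ belongs to $\CC_t$ if it passes the following tests for all $|\alpha|,|\gamma|\le1/16$.
\begin{enumerate}
\item[(T1)] For all $g\in\F$, $u\in[-1,1]$ and $\tau\in[1/T,1]$, we have $\Phi_t(X)\le L$ for
\[
X_i=\clip\left(\frac{g(z_i)-f(z_i)-u}{\tau}\right)q_s(r_i-f(z_i)).
\]
\item[(T2)] We have $\Phi_t(X)\le L_0$ for $X_i=\gamma\big((r_i-f(z_i))^2-s\big)$.
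\item[(T3)] For every filter with $s\in J$, we have $\Phi_t(X)\le L_0$ for
\[
X_i=I_i(J,J',u,\eta)\left[q_s(r_i-f_i^J(z_i))-|\alpha|\eta-|\gamma|\eta^2\right].
\]
\end{enumerate}
Test (T1) locates $f_\star$ up to a constant, and (T2) locates the variance roughly. Test (T3) separates the remaining variances. It does not involve $f$, so its threshold is free of $\log|\F|$.

\begin{algorithm}[ht]
\caption{Two-Moment Elimination}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} class $\F$, candidate variances $S$, horizon $T$, confidence $\delta$.
\FOR{$t=1,\dots,T$}
\STATE Compute $\CC_t$. Let $\G_t=\G_t([0,1])$, or $\G_t=\F$ if $\CC_t$ is empty.
\STATE Observe $x_t$ and find $f,g$ attaining $D_t=\max_{f,g\in\G_t}\big[f(x_t,\pi_f(x_t))-f(x_t,\pi_g(x_t))\big]$.
\STATE Play $\pi_f(x_t)$ or $\pi_g(x_t)$ according to a fair coin, and observe $r_t$.
\ENDFOR
\STATE \textbf{Output:} $\widehat R_T=\sum_tD_t$.
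\end{algorithmic}
\end{algorithm}

\begin{lemma}[Validity]\label{lem:valid}
There is an event $\E$ of probability at least $1-\delta/2$ on which the following hold for all $t\le T$. First, $(f_\star,\sigma^2)\in\CC_t$. Second, if $(f,s)\in\CC_t$ and $X$ is one of its test sequences, then
\begin{equation}\label{eq:pop}
\sum_{i<t}\left(\EE_iX_i-4\EE_iX_i^2\right)\le\begin{cases}2L&\text{for (T1)},\\2L_0&\text{for (T3)}.\end{cases}
\end{equation}
Third, if $(f,s)\in\CC_t$ and $h_i=f_\star(z_i)-f(z_i)$, then
\begin{equation}\label{eq:coarse}
\sum_{i<t}h_i^2\le64L,\qquad\Big|\sum_{i<t}h_i\xi_i\Big|\le20L.
\end{equation}
\end{lemma}

The action rule is unchanged when constants are added to the candidates. In the analysis we may therefore shift each candidate by a constant that the learner does not know.

\begin{lemma}[Regret modulo constants]\label{lem:regret}
Fix deterministic functions $b_t:[0,1]\to[-1,1]$ and let
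\[
w_t=\sup_{(f,s)\in\CC_t}|f_\star(z_t)-f(z_t)-b_t(s)|.
\]
With probability at least $1-\delta$, the event $\E$ holds and $\regret(T)\le\widehat R_T\le8\sum_tw_t+16\log(2/\delta)$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:alg}. To bound $\sum_tw_t$ we use a clipped form of the pigeonhole argument of~\cite{RV}, proved in Appendix~\ref{app:eluder}.

\begin{lemma}\label{lem:eluder}
Let $\epsilon\ge1/T$. Let $z'_1,\dots,z'_n$ be points and $k_1,\dots,k_n$ differences of members of $\F$. If $|k_j(z'_j)|>\epsilon$ and $\sum_{i<j}\min\{k_j(z'_i)^2,\epsilon^2\}\le\beta$ for every $j$, then $n\le d(1+\beta/\epsilon^2)$.
\end{lemma}

\section{Contextual Bandits with Known Variance}\label{sec:known}

Let $\psi(y)=y+c(y^2-\sigma^2)$. We have $\psi(\xi+e)=\psi(\xi)+e(1+2c\xi+ce)$. Hence, for every $e\in[-2,2]$,
\begin{equation}\label{eq:moments}
\EE_i\psi(\xi_i+e)=e+ce^2,\qquad\EE_i\psi(\xi_i+e)^2\le2\rho^2+32B_c^2e^2.
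\end{equation}
So $\psi$ measures a small error $e$ with noise $\rho$ in place of $\sigma$.

We treat all variances close to $\sigma^2$ at once, since Section~\ref{sec:unknown} needs this. Let
\[
S_0=\{s\in[0,1]:|c(s-\sigma^2)|\le1/(32B_c)\}.
\]
On the interval $|b|\le1/(16B_c)$, the map $b\mapsto b-cb^2$ has derivative in $[7/8,9/8]$. For $s\in S_0$ there is thus a unique \emph{offset} $b(s)$ in this interval with $b(s)-cb(s)^2=c(s-\sigma^2)$. It satisfies $b(\sigma^2)=0$ and
\begin{equation}\label{eq:offset}
|b(s)-b(s')|\le2|c||s-s'|,\qquad\psi(y-b(s))=(1-2cb(s))\,y+c(y^2-s).
\end{equation}
By the identity, $\lambda\psi(y-b(s))$ is one of the test polynomials $q_s(y)$ whenever $|\lambda|\le1/(32B_c)$. Using it in (T1) gives the next result, proved in Appendix~\ref{app:known}.

\begin{proposition}\label{prop:fine}
On $\E$, every $(f,s)\in\CC_t$ with $s\in S_0$ satisfies, for all $\tau\in[1/T,1]$,
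\[
\sum_{i<t}\min\left\{\big(f_\star(z_i)-f(z_i)-b(s)\big)^2,\tau^2\right\}\lesssim L(\rho^2+B_c\tau).
\]
\end{proposition}

\begin{theorem}\label{thm:known}
Let $(c,\rho)$ be admissible. With probability at least $1-\delta$, Algorithm~\ref{alg} with $S=\{\sigma^2\}$ satisfies
\[
\regret(T)\le\widehat R_T\lesssim\rho\sqrt{dLT}+B_cdL\log(2T).
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:regret} with $b_t=0$. Let $\epsilon\in[1/T,1]$. Each round with $w_t>\epsilon$ has some $f\in\G_t$ with $|(f_\star-f)(z_t)|>\epsilon$. By Proposition~\ref{prop:fine} with $\tau=\epsilon$ and Lemma~\ref{lem:eluder}, the number of these rounds is $\lesssim dL(\rho^2/\epsilon^2+B_c/\epsilon)$. Summing over scales with Lemma~\ref{lem:sum} gives the bound.
\end{proof}

This theorem needs the exact variance, whereas an upper bound suffices in~\cite[Section 4]{Pac}. Theorem~\ref{thm:lowertwo}(c) shows that an upper bound would not suffice here.

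\section{Contextual Bandits with Unknown Variance}\label{sec:unknown}

We now take $S=[0,1]$. We may assume $B_cd\le T$, since otherwise the bounds below follow from $\widehat R_T\le2T$.

\subsection{Variance Estimation}

A constant factor estimate of the variance is no longer enough, because its error determines the offset.

\begin{lemma}\label{lem:var}
There is a universal $C_1$ such that on $\E$, for $t\ge2$ and $(f,s)\in\CC_t$,
\[
|c(s-\sigma^2)|\le\bar b(t):=C_1\left(\sigma\sqrt{L_0/t}+B_cL/t\right).
\]
\end{lemma}

The proof is in Appendix~\ref{app:unknown}. Let $t_0\ge2$ be the least integer with $\bar b(t_0)\le1/(32B_c)$, so that $t_0\lesssim B_c^2L$. On $\E$, all candidate variances lie in $S_0$ from round $t_0$ on. For the rest of this section, $w_t$ is defined with $b_t(s)=b(s)$ if $t\ge t_0$ and $s\in S_0$, and with $b_t(s)=0$ otherwise.

\subsection{Counting Errors Modulo a Constant}

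Fix a dyadic $\epsilon\in[16/T,1]$ and put
\[
V=\frac{\rho^2}{\epsilon^2}+\frac{B_c}{\epsilon},\qquad\eta=\frac{\epsilon}{16},\qquad\Delta=\frac{\eta}{3\sqrt d}.
\]
Let $j\ge0$ be the least integer with $2|c|2^{-j}\le\Delta$. Then $2^j\le12T^{5/2}\le(2T)^4$, so cells of level $j$ exist. By~\eqref{eq:offset}, offsets within one such cell differ by at most $\Delta$. Call a round $t\ge t_0$ \emph{wide} if $\omega(z_t,\G_t(J))>\eta$ for some cell $J$ of level $j$.

\begin{lemma}\label{lem:wide}
On $\E$, the number of wide rounds is $\lesssim dLV$.
\end{lemma}

This bound does not depend on the number of cells, because witnesses from different cells fit into one eluder sequence. In a round that is not wide, each cell makes essentially one prediction. Test (T3) allows a cell only $O(L_0V)$ wrong predictions, and about $1+\bar b(t)/\Delta$ cells remain at time $t$. These facts lead to the main counting bound.

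\begin{lemma}\label{lem:count}
On $\E$, the number $N$ of rounds $t\ge t_0$ with $w_t\in(\epsilon,2\epsilon]$ satisfies
\[
N\lesssim dLV+L_0\big(\sigma\sqrt d\,V/\epsilon\big)^{2/3}.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:eluder}.

\subsection{Unknown-Variance Guarantees for Algorithm~\ref{alg}}

Let $d_+\ge d$ be defined like $d$, but for the class $\F_+=\{f+b:f\in\F,\ |b|\le1\}$.

\begin{theorem}\label{thm:unknown}
Let $(c,\rho)$ be admissible. With probability at least $1-\delta$, Algorithm~\ref{alg} with $S=[0,1]$ satisfies
\[
\regret(T)\le\widehat R_T\lesssim\rho\sqrt{dLT}+B_cdL\log(2T)+\sigma^{1/3}\rho^{2/3}d^{1/6}\sqrt{L_0T}+\sqrt{\sigma B_c}\,(dL_0^3T)^{1/4},
\]
and also $\widehat R_T\lesssim\rho\sqrt{d_+LT}+B_cd_+L\log(2T)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:regret} it suffices to bound $\sum_tw_t$ on $\E$. By~\eqref{eq:coarse} and Lemma~\ref{lem:eluder}, the number of rounds $t<t_0$ with $w_t>\epsilon$ is $\lesssim dL/\epsilon^2$. Lemma~\ref{lem:sum} gives $\sum_{t<t_0}w_t\lesssim\sqrt{dLt_0}\lesssim B_cdL$. For the later rounds, Lemma~\ref{lem:count} gives
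\[
N\lesssim\frac{B_cdL}{\epsilon}+\frac{L_0d^{1/3}(\sigma B_c)^{2/3}}{\epsilon^{4/3}}+\frac{dL\rho^2+L_0d^{1/3}\sigma^{2/3}\rho^{4/3}}{\epsilon^2},
\]
and Lemma~\ref{lem:sum} yields the first bound. For the second, note that $f_\star-f-b(s)$ is a difference of members of $\F_+$. Proposition~\ref{prop:fine} and Lemma~\ref{lem:eluder}, applied to $\F_+$, give $N\lesssim d_+LV$. We conclude with Lemma~\ref{lem:sum} again.
\end{proof}

For $(c,\rho)=(0,\sigma)$, the third term is at most the first, and the fourth is $\lesssim$ the geometric mean of the first two. So the theorem always implies~\eqref{eq:old}. If $\F$ consists of linear functions, then so does $\F_+$, in one more dimension. In that case the second bound gives polylogarithmic regret under asymmetric two-valued noise, even with $\sigma$ unknown.

\section{Lower Bounds}\label{sec:lower}

The environments in this section have a single context and satisfy Assumption~\ref{as:basic}. Their eluder dimensions are bounded at all scales. Let $P$ be a law on $[-1/2,1/2]$ with mean zero and variance $\sigma^2$.

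An algorithm can be tailored to do well in any one environment. A lower bound at $P$ must therefore either allow perturbations of $P$ or concern certificates. The following notion covers both.

\begin{definition}
Suppose a family of environments has a member $M_0$ whose noise is i.i.d.\ with law $P$. The family \emph{forces $R$ at $P$} if both of the following hold for every algorithm.
\begin{enumerate}
\item[(i)] In some member, $\regret(T)\ge R$ with probability at least $3/8$.
\item[(ii)] If $\regret(T)\le\widehat R_T$ with probability at least $7/8$ in each member, then $\widehat R_T\ge R$ with probability at least $1/2$ in $M_0$.
\end{enumerate}
\end{definition}

Suppose first that $P$ has at least three support points. Let $\nu^2=\Var_P(\xi^2)$ and $c=-\EE_P\xi^3/\nu^2$. This $c$ attains the minimum $\rho^2$ in~\eqref{eq:rho}, and $\nu,\rho>0$. An environment is \emph{near $P$} if it has equal variances, $(c,2\rho)$ is admissible, and each reward law is a translate of a law whose density with respect to $P$ lies in $[1/2,3/2]$.

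\begin{theorem}\label{thm:lowergeneral}
Let $P$ have at least three support points. The following hold with universal constants, even for algorithms that know $P$.
\begin{enumerate}
\item[(a)] Let $k\ge1$, $n\ge2$ and $T\ge k^2n/(\rho\nu)^2$ be integers. There is a class with $\log|\F|=k\log n$ and eluder dimension $O(kn\log(2k))$ on which every algorithm has expected regret at least $\rho k\sqrt{nT}/40$ in some environment near $P$ with variance exactly $\sigma^2$.
\item[(b)] Let $\rho^2\le\sigma^2/2$, $d\ge6$, $K=\lceil(d\sigma^2/\rho^2)^{1/3}\rceil$ and $T\ge K/(\rho\nu)^2$. There is a class of $K+1$ functions with eluder dimension at most $d$, and a family of environments near $P$, that forces $\Omega(\sigma^{1/3}\rho^{2/3}d^{1/6}\sqrt T)$ at $P$.
\end{enumerate}
\end{theorem}

Up to logarithms, part (a) matches the first term of Theorem~\ref{thm:simple} and part (b) matches the third. If $\rho^2>\sigma^2/2$, the third term is dominated by the first. The required horizons are polynomial in $1/\rho$, so the logarithms do not hide the dependence on $\rho$.

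Now let $P$ have two atoms $y_1<0<y_2$ with $y_1+y_2\ne0$, and put $c=-1/(y_1+y_2)$. Then $(c,0)$ is admissible for i.i.d.\ noise with law $P$.

\begin{theorem}\label{thm:lowertwo}
For such $P$ the following hold, with constants depending only on $P$.
\begin{enumerate}
\item[(a)] For $6\le d\le T$ there is a class with $|\F|\le T$ and eluder dimension at most $d$, and a family of equal variance environments, that forces $\Omega((dT)^{1/4})$ at $P$. In every member, $(c,\rho)$ is admissible with $\rho^2=O(d^{1/4}T^{-3/4})$.
\item[(b)] Let $0\le\beta_0<1/4$. No algorithm has expected regret at most $(\rho^{2/3}\sqrt T+T^{\beta_0})\,\mathrm{polylog}(T)$ for all classes with $|\F|\le T$ and eluder dimension at most $6$, all equal variance environments, and all $\rho$ such that $(c,\rho)$ is admissible.
\item[(c)] If the variances of two actions may differ by $O(T^{-1/2})$, then a family with two actions and two functions forces $\Omega(\sqrt T)$ at $P$.
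\end{enumerate}
\end{theorem}

For $T\ge d^3$, Theorem~\ref{thm:unknown} gives $\Ot((dT)^{1/4})$ on the whole family in (a), so that bound is tight. Part (b) shows that the exponent $1/4$ cannot be lowered even if no certificate is required.

Take i.i.d.\ noise with this law $P$, and the worst class with eluder dimension at most $6$ and $|\F|\le T$. The best certificate is polylogarithmic if $\sigma$ is known, by Theorem~\ref{thm:known}. It is $\widetilde\Theta(T^{1/4})$ if the variances are only known to be equal, by Theorem~\ref{thm:unknown} and part (a). It is $\widetilde\Theta(\sqrt T)$ if they may change, by~\cite{RV} and part (c). Both lower bound theorems are proved in Appendix~\ref{app:lower}.

\section{Conclusion}

Under equal variances, the regret depends on the shape of the noise through $\rho$, and the second order bound is the case in which $\rho$ is comparable to $\sigma$. When $\rho$ is much smaller, known and unknown variance lead to different rates, which we have identified.

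Some questions remain. We have no matching lower bound for the term $B_cdL$, nor for the dependence of the $T^{1/4}$ term on $\sigma$ and $c$. Our bounds use one pair $(c,\rho)$ for all rounds, and it would be useful to let it vary with the context. Finally, Algorithm~\ref{alg} searches over $\F$, and we make no claim of computational efficiency.

\begin{thebibliography}{99}\small
\bibitem{CHK} A. Cohen, T. Hazan and T. Koren. Tight bounds for bandit combinatorial optimization. COLT, 2017.
\bibitem{Dann} C. Dann, L. Li, W. Wei and E. Brunskill. Policy certificates: Towards accountable reinforcement learning. ICML, 2019.
\bibitem{HG} J. He and Q. Gu. Variance-dependent regret lower bounds for contextual bandits. arXiv:2503.12020, 2025.
\bibitem{HT} J. Honda and A. Takemura. Stochastic bandit based on empirical moments. arXiv:1105.2879, 2011.
\bibitem{Jia} Z. Jia, J. Qian, A. Rakhlin and C.-Y. Wei. How does variance shape the regret in contextual bandits? NeurIPS, 2024.
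\bibitem{KM} M. Kim and Y. Ma. The efficiency of the second-order nonlinear least squares estimator and its extension. \emph{Ann. Inst. Statist. Math.} 64:751--764, 2012.
\bibitem{KK} J. Kirschner and A. Krause. Bias-robust Bayesian optimization via dueling bandits. ICML, 2021.
\bibitem{KWS} A. Krishnamurthy, Z. S. Wu and V. Syrgkanis. Semiparametric contextual bandits. ICML, 2018.
\bibitem{Lat} T. Lattimore. A scale free algorithm for stochastic bandits with bounded kurtosis. arXiv:1703.08937, 2017.
\bibitem{LS} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{LJ} Y. Li and K.-S. Jun. Second-order bounds for $[0,1]$-valued regression via betting loss. arXiv:2507.12584, 2025.
\bibitem{Pac} A. Pacchiano. Second order bounds for contextual bandits with function approximation. ICLR, 2025. arXiv:2409.16197.
\bibitem{RV} D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
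\bibitem{Dist} K. Wang, O. Oertell, A. Agarwal, N. Kallus and W. Sun. More benefits of being distributional: Second-order bounds for reinforcement learning. ICML, 2024.
\bibitem{WL} L. Wang and A. Leblanc. Second-order nonlinear least squares estimation. \emph{Ann. Inst. Statist. Math.} 60:883--900, 2008.
\bibitem{WR} I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. \emph{J. R. Stat. Soc. B} 86:1--27, 2024.
\bibitem{XL} H. Xu and Y. Li. Set membership estimation for stochastic linear contextual bandits. arXiv:2606.20022, 2026.
\bibitem{Ye} C. Ye, Y. Jin, A. Agarwal and T. Zhang. Catoni contextual bandits are robust to heavy-tailed rewards. arXiv:2502.02486, 2025.
\bibitem{SAVE} H. Zhao, J. He, D. Zhou, T. Zhang and Q. Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning: Adaptivity and computational efficiency. COLT, 2023.
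\bibitem{Barrier} H. Zhao, T. Jin, W. Wang, V. Y. F. Tan, P. Xu and Q. Gu. Breaking the total variance barrier: Sharp sample complexity for linear heteroscedastic bandits with fixed action set. arXiv:2607.23679, 2026.
\end{thebibliography}

\appendix

\section{Supporting Results}

\begin{lemma}\label{lem:dev}
Consider adapted sequences $(X_i)_{i\le T}$ with $|X_i|\le1/2$, indexed by one of $M$ labels and by a parameter in a subset of $[-1,1]^5$. Suppose each $X_i$ is $10T$-Lipschitz in the parameter for the supremum norm. Let $\Lambda=1+\log(2M(200T^2)^5/\delta')$. With probability at least $1-\delta'$, all these sequences satisfy, for all $t\le T$,
\[
\sum_{i<t}(\EE_iX_i-4\EE_iX_i^2)-\Lambda\le\Phi_t(X)\le\sum_{i<t}\EE_iX_i+\Lambda.
\]
\end{lemma}

\begin{proof}
For $|x|\le1/2$ we have $e^{x-x^2}\le1+x$ and $e^{-x+x^2}\le1-x+4x^2$. Hence
\[
\exp\Big(\Phi_t(X)-\sum_{i<t}\EE_iX_i\Big)\quad\text{and}\quad\exp\Big(\sum_{i<t}(\EE_iX_i-4\EE_iX_i^2)-\Phi_t(X)\Big)
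\]
are supermartingales that start at $1$. Apply Ville's inequality to both, for every label and every point of a $1/(100T^2)$-net of size at most $(200T^2)^5$. Moving a parameter to the net changes each $X_i$ by at most $1/(10T)$, and so changes each exponent by less than $1$.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $n\le T$ and $w_1,\dots,w_n\in[0,2]$. Suppose that for each dyadic $\epsilon\in[16/T,1]$, at most $A_1/\epsilon+A_2/\epsilon^{4/3}+A_3/\epsilon^2$ of them lie in $(\epsilon,2\epsilon]$. Then
\[
\sum_tw_t\lesssim1+A_1\log(2T)+A_2^{3/4}n^{1/4}+\sqrt{A_3n}.
\]
\end{lemma}

\begin{proof}
Values at most $32/T$ contribute at most $32$. The others contribute at most
\[
2\sum_\epsilon\left[A_1+\min\{n\epsilon,A_2\epsilon^{-1/3}\}+\min\{n\epsilon,A_3/\epsilon\}\right].
\]
Each minimum decays geometrically on both sides of the point where its arguments are equal.
\end{proof}

\section{Proofs of Section~\ref{sec:alg}}\label{app:alg}

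\begin{proof}[Proof of Lemma~\ref{lem:valid}]
Apply Lemma~\ref{lem:dev} with $\delta'=\delta/6$ to three families:
\begin{itemize}
\item all sequences in (T1), with $|\F|^2$ labels and parameter $(u,\tau,\alpha,\gamma,s)$;
\item the sequences $2\gamma(\xi_i^2-s)$, with one label and parameter $(\gamma,s)$;
\item all sequences in (T3), with at most $(2T)^{12}$ labels and parameter $(\alpha,\gamma,s)$.
\end{itemize}
Residuals lie in $[-2,2]$, where $|q_s|\le3/8$, and the correction in (T3) is at most $1/8$. The boundedness and Lipschitz conditions follow. The value of $\Lambda$ is at most $L$ for the first family and at most $L_0$ for the others. Let $\E$ be the event that all three conclusions hold.

We show $(f_\star,\sigma^2)\in\CC_t$ by induction on $t$. For this pair the sequences in (T1) and (T2) have conditional mean zero, and those in (T2) belong to the second family. In (T3) we have $\sigma^2\in J$, so $f_\star\in\G_i(J)$ for $i<t$ by induction. When the filter equals one, $h=f_\star(z_i)-f_i^J(z_i)$ therefore satisfies $|h|\le\eta$, and
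\[
\EE_iX_i=\alpha h+\gamma h^2-|\alpha|\eta-|\gamma|\eta^2\le0.
\]
The upper inequality of Lemma~\ref{lem:dev} now shows that the pair passes every test. The lower inequality gives~\eqref{eq:pop}.

For~\eqref{eq:coarse}, use (T1) for $(f,s)$ with $g=f_\star$, $u=\gamma=0$, $\tau=1$ and $\alpha=1/16$. Then $X_i=h_i(\xi_i+h_i)/16$ and $\EE_iX_i-4\EE_iX_i^2\ge h_i^2/32$, so $\sum h_i^2\le64L$. The true pair passes (T1) with $g=f$ and $X_i=\pm h_i\xi_i/16$. Hence $|\sum h_i\xi_i|\le16L+\sum h_i^2/16\le20L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Define $w_t(a)\in[0,2]$ like $w_t$, with $(x_t,a)$ in place of $z_t$, and let it be zero if $\CC_t$ is empty. Let $f,g$ be the pair chosen in round $t$, and let $a,a'$ be their greedy actions.

On $\E$ we have $f_\star\in\G_t$, and $a_t$ is greedy for a member of $\G_t$. So the regret of the round is at most $D_t$. Since $g(x_t,a')\ge g(x_t,a)$,
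\[
D_t\le(f-g)(x_t,a)-(f-g)(x_t,a').
\]
Choose $s,s'$ with $(f,s),(g,s')\in\CC_t$. The right side is unchanged if we add $b_t(s)$ to $f$ and $b_t(s')$ to $g$. Thus $D_t\le2w_t(a)+2w_t(a')=4m_t$, where $m_t$ is the mean of $w_t$ over the coin toss.

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_{i\le t}(m_i/4-w_i/2)\big)$ is a supermartingale. So $\sum m_t\le2\sum w_t+4\log(2/\delta)$ with probability at least $1-\delta/2$. A union bound with $\E$ completes the proof.
\end{proof}

\section{Proofs of Section~\ref{sec:known}}\label{app:known}

\begin{proof}[Proof of Proposition~\ref{prop:fine}]
Put $h_i=f_\star(z_i)-f(z_i)$, $e_i=h_i-b(s)$ and $v_i=\clip(e_i/\tau)$, and let $1/\lambda=128(\rho^2/\tau+B_c)$. By~\eqref{eq:offset}, the sequence $X_i=\lambda v_i\psi(\xi_i+e_i)$ occurs in (T1), with $g=f_\star$ and $u=b(s)$. Insert~\eqref{eq:moments} in~\eqref{eq:pop} and divide by $\lambda$:
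\[
\sum_{i<t}\left[v_ie_i+cv_ie_i^2-8\lambda\rho^2v_i^2-128\lambda B_c^2v_i^2e_i^2\right]\le2L/\lambda.
\]
Since $v_ie_i\ge\tau v_i^2$, the third term has size at most $v_ie_i/16$. The second and fourth together have size at most $2B_c|v_i|e_i^2$. If $|e_i|\le1/(4B_c)$, this is at most $v_ie_i/2$. Otherwise $|b(s)|\le|e_i|/4$, so $|e_i|\le\frac43|h_i|$ and it is at most $4B_ch_i^2$. With~\eqref{eq:coarse} we obtain
\[
\frac7{16}\sum_{i<t}v_ie_i\le2L/\lambda+256B_cL\lesssim L(\rho^2/\tau+B_c).
\]
Finally, $\min\{e_i^2,\tau^2\}\le\tau v_ie_i$.
\end{proof}

\section{Proofs of Section~\ref{sec:unknown}}\label{app:unknown}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
We may assume $c\ne0$. Write $c\xi_i^2=(\xi_i+c\xi_i^2)-\xi_i$. Since $\rho\le\sigma$, this gives $\Var_i(\xi_i^2)\le\bar\nu^2$ for $\bar\nu=2\sigma/|c|$.

Let $n=t-1$, $\Gamma=\sigma^2-s$, $h_i=f_\star(z_i)-f(z_i)$ and $Y_i=2h_i\xi_i+h_i^2$. By~\eqref{eq:coarse}, both $|\sum Y_i|$ and $\sum Y_i^2$ are $\lesssim L$. The sequence in (T2) is $X_i=X_i'/2+\gamma Y_i$, where $X_i'=2\gamma(\xi_i^2-s)$. Since $X_i^2\le(X_i')^2/2+2\gamma^2Y_i^2$, there is a universal $C$ with
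\[
\Phi_t(X')\le2\Phi_t(X)+C|\gamma|L\le2L_0+C|\gamma|L.
\]
The sequence $X'$ belongs to the second family in the definition of $\E$. Therefore
\[
n\left(2\gamma\Gamma-16\gamma^2(\bar\nu^2+\Gamma^2)\right)\le3L_0+C|\gamma|L.
\]
Give $\gamma$ the sign of $\Gamma$. As $16\gamma^2\Gamma^2\le|\gamma\Gamma|$, we get
\[
|\Gamma|\le16|\gamma|\bar\nu^2+\frac{3L_0}{n|\gamma|}+\frac{CL}{n}.
\]
The choice $|\gamma|=\min\{1/16,\sqrt{L_0/n}/\bar\nu\}$ gives $|\Gamma|\lesssim\bar\nu\sqrt{L_0/n}+L/n$. Multiply by $|c|$ and use $n\ge t/2$.
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

We use the divergence decomposition~\cite[Lemma 15.1]{LS}. For a fixed algorithm, the divergence between the laws of the transcript in two environments is $\sum_a\EE[N_a]\,\KL_a$. Here $N_a$ counts the plays of action $a$, the expectation is under the first environment, and $\KL_a$ is the divergence between the two reward laws of $a$.

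\subsection{A Class with Hidden Offsets}

Given $K\ge1$, $d\ge6$ and $\epsilon>0$, take actions $0,\dots,K$ and define, for $1\le j\le K$,
\begin{equation}\label{eq:class}
b_j=\frac{8\epsilon j}{\sqrt d},\qquad f_0(a)=\epsilon\one\{a=0\},\qquad f_j(a)=f_0(a)+m_{j,a},\qquad m_{j,a}=b_j+2\epsilon\one\{a=j\}.
\end{equation}
Modulo constants this is a $(K+1)$-armed bandit. Yet the offsets $b_j$ keep its eluder dimension at most $d$ for every $K$ (Lemma~\ref{lem:dims}).

In environment $M_0$ the reward of $a$ is $f_0(a)+y$ with $y\sim P$. In $M_j$ it is $f_0(a)+y$ with $y\sim Q_{j,a}$, where $Q_{j,a}$ is a law with mean $m_{j,a}$ to be chosen. Write $\PP^j$ and $\EE^j$ for probability and expectation in $M_j$.

\begin{lemma}\label{lem:needle}
Suppose $\KL(P\|Q_{j,a})\le\kappa_0+\kappa_1\one\{a=j\}$ for all $j$ and $a$, where $\kappa_0T+\kappa_1T/K\le1/8$. Then $\{M_0,\dots,M_K\}$ forces $\epsilon T/2$ at $P$.
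\end{lemma}

\begin{proof}
Some $j\ge1$ has $\EE^0N_j\le T/K$. For this $j$ we have $\KL(\PP^0\|\PP^j)\le1/8$, so the total variation distance is at most $1/4$ by Pinsker's inequality. Let $A=\{N_0\le T/2\}$. The regret is at least $\epsilon T/2$ on $A$ in $M_0$, and on $A^c$ in $M_j$. Since $\PP^0(A)+\PP^j(A^c)\ge3/4$, (i) holds. For (ii), let $H=\{\widehat R_T<\epsilon T/2\}$. Then
\[
\PP^0(H)\le\PP^0(H\cap A)+\PP^j(H\cap A^c)+\tfrac14\le\tfrac18+\tfrac18+\tfrac14.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lowergeneral}}

Let $\zeta(y)=y^2-\sigma^2$ and $\psi(y)=y+c\zeta(y)$. Under $P$ these are centered and orthogonal, with norms $\nu$ and $\rho$. Hence $\sigma^2=\rho^2+c^2\nu^2$ and $|c|\le1/(2\nu)$. On the support of $P$ we have $|\zeta|\le1$ and $|\psi|\le1/\nu$.

\begin{lemma}\label{lem:tilt}
Given $m$ and $s$, put $p_2=s+m^2-\sigma^2$ and $p_1=m+cp_2$. Suppose $|p_1|\le\rho^2\nu/4$, $|p_2|\le\nu^2/4$ and $|m|\le\rho\nu$. Then
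\[
dQ(m,s)=\left(1+p_1\psi/\rho^2+p_2\zeta/\nu^2\right)dP
\]
defines a law with density in $[1/2,3/2]$, mean $m$ and variance $s$. The pair $(c,2\rho)$ is admissible for its centered version. Any two such laws satisfy
\[
\KL(Q\|Q')\le2(p_1-p_1')^2/\rho^2+2(p_2-p_2')^2/\nu^2.
\]
\end{lemma}

\begin{proof}
The density bounds follow from the bounds on $\psi$ and $\zeta$. Orthogonality gives $\EE_Q\psi=p_1$ and $\EE_Q\zeta=p_2$. So the mean is $p_1-cp_2=m$ and the second moment is $s+m^2$. Next, $(y-m)+c(y-m)^2$ differs from $\psi(y)-2cmy$ by a constant. Its variance under $Q$ is thus at most $\frac32(\rho+2|cm|\sigma)^2\le4\rho^2$. Finally, bound the divergence by the $\chi^2$ divergence, and use $dQ'/dP\ge1/2$ and orthogonality.
\end{proof}

\emph{Part (a).} We use the standard multi-task construction (see~\cite{CHK}). For $a,v\in[n]^k$ let
\begin{equation}\label{eq:product}
f_v(a)=\epsilon\sum_{j=1}^k\one\{a_j=v_j\},\qquad\epsilon=\frac{\rho}{10}\sqrt{n/T}.
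\end{equation}
Lemma~\ref{lem:dims} bounds the eluder dimension. In environment $v$, the reward of $a$ has law $Q(f_v(a),\sigma^2)$. All means satisfy $0\le m\le k\epsilon\le\rho^2\nu/10$, and $p_2=m^2$, $p_1=m+cm^2$. So Lemma~\ref{lem:tilt} applies. Two means at distance $\epsilon$ have $|p_1-p_1'|\le2\epsilon$ and $|p_2-p_2'|\le\nu\epsilon$, which gives divergence at most $10\epsilon^2/\rho^2$.

Fix $j$ and the other coordinates of $v$. Let $T_l$ count the rounds whose action has $j$th coordinate $l$. Let $\EE^0$ refer to the environment obtained by deleting the $j$th summand in~\eqref{eq:product}. By Pinsker's inequality,
\[
\EE^vT_{v_j}\le\EE^0T_{v_j}+T\sqrt{5\epsilon^2\,\EE^0T_{v_j}/\rho^2}.
\]
By Jensen's inequality, the average of the right side over $v_j\in[n]$ is at most $T/n+T\sqrt5/10\le3T/4$. The expected regret in environment $v$ is $\epsilon\sum_j(T-\EE^vT_{v_j})$, with the counts taken in coordinate $j$. Its average over $v$ is therefore at least $k\epsilon T/4=\rho k\sqrt{nT}/40$.

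\emph{Part (b).} Use~\eqref{eq:class} with $\epsilon=\theta\rho\sqrt{K/T}$, where $\theta>0$ is a small universal constant. The choices of $K$ and $T$ give
\[
\epsilon\le\theta\rho^2\nu,\qquad b_j\le\frac{8\theta\rho K^{3/2}}{\sqrt{dT}}\le\frac{23\theta\sigma}{\sqrt T}\le23\theta\sigma\rho\nu.
\]
Since $\rho^2\le\sigma^2/2$, we have $|c|\nu\ge\sigma/\sqrt2$. Set $s_j=\sigma^2-b_j/c-b_j^2$ and $Q_{j,a}=Q(m_{j,a},s_j)$, so that all actions in $M_j$ have the same variance. Put $\iota=m_{j,a}^2-b_j^2$, which lies in $[0,\epsilon\nu\one\{a=j\}]$ for small $\theta$. Then $p_2=-b_j/c+\iota$ and $p_1=2\epsilon\one\{a=j\}+c\iota$. Hence
\[
|p_1|\le3\epsilon\one\{a=j\},\qquad|p_2|/\nu\le\sqrt2\,b_j/\sigma+\epsilon\one\{a=j\}.
\]
For small $\theta$ the hypotheses of Lemma~\ref{lem:tilt} hold, so every $M_j$ is near $P$. Since $P=Q(0,\sigma^2)$, that lemma also gives
\[
\KL(P\|Q_{j,a})\lesssim\theta^2(1+K\one\{a=j\})/T.
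\]
Lemma~\ref{lem:needle} applies, and $\epsilon T=\theta\rho\sqrt{KT}\ge\theta\sigma^{1/3}\rho^{2/3}d^{1/6}\sqrt T$. \qed

\subsection{Proof of Theorem~\ref{thm:lowertwo}}

Constants here depend on $P$, and $\theta>0$ is a small one. Let $\chi(y)=(y-y_1)(y-y_2)$, so that $\psi=c\chi$. A law $Q$ with mean $m$ has variance $\EE_Q\chi-\chi(m)$.

Use~\eqref{eq:class} with $b_K$ and $\epsilon$ small. For $a\ne j$, let $Q_{j,a}$ be the law on $\{y_1,y_2\}$ with mean $b_j$. Its variance is $-\chi(b_j)$. For $a=j$ we add a third atom $y_3$ of mass
\[
\mu=\frac{\chi(b_j+2\epsilon)-\chi(b_j)}{\chi(y_3)}=O(\epsilon).
\]
Since $\chi(0)<0<\chi(3/4)$, we can choose $y_3\in\{0,3/4\}$ so that $\mu\ge0$. Split the remaining mass between $y_1$ and $y_2$ to make the mean $b_j+2\epsilon$. The variance is again $-\chi(b_j)$, so $M_j$ has equal variances.

The masses of $y_1$ and $y_2$ under $Q_{j,a}$ differ from those under $P$ by $O(m_{j,a})$, and their sum is $1-\mu\one\{a=j\}$. Since $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$,
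\begin{equation}\label{eq:twokl}
\KL(P\|Q_{j,a})=O\left(b_K^2+\epsilon\one\{a=j\}\right).
\end{equation}
As in Lemma~\ref{lem:tilt}, admissibility is governed by the variance of $\psi(y)-2cm_{j,a}y$. Since $\psi$ vanishes at $y_1$ and $y_2$, the pair $(c,\rho)$ is admissible in $M_j$ with $\rho^2=O(\epsilon+b_K^2)$.

\emph{Part (a).} Take $K=\lceil(dT)^{1/4}\rceil$ and $\epsilon=\theta K/T$. Then $b_K\le32\theta/\sqrt T$. By~\eqref{eq:twokl}, Lemma~\ref{lem:needle} applies, and the family forces $\theta K/2$. Also $\rho^2=O(K/T)$.

\emph{Part (b).} Suppose such an algorithm exists. Fix $\beta\in(\beta_0,1/4)$ and take $d=6$, $K=\lceil T^\beta\rceil$ and $\epsilon=\theta/(K\sqrt T)$, so that $b_K=O(\theta/\sqrt T)$. Let $T\to\infty$.

In $M_0$ the pair $(c,0)$ is admissible, so $\epsilon\sum_{j\ge1}\EE^0N_j\le T^{\beta_0}\mathrm{polylog}(T)$. It follows that $\PP^0(N_0\le T/2)=o(1)$, and that some $j\ge1$ has $\epsilon\,\EE^0N_j=o(1)$. By~\eqref{eq:twokl}, $\KL(\PP^0\|\PP^j)\le1/8$ for large $T$. Hence $\PP^j(N_0>T/2)\ge1/2$, and the expected regret in $M_j$ is at least $\epsilon T/4=\Omega(T^{1/2-\beta})$.

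In $M_j$ we may take $\rho^2=O(\epsilon)$, so the assumed guarantee is $(T^{(1-\beta)/3}+T^{\beta_0})\,\mathrm{polylog}(T)$. Both exponents are below $1/2-\beta$ because $\beta<1/4$. This is a contradiction.

\emph{Part (c).} Take $K=1$, $d=6$ and $\epsilon=\theta/\sqrt T$. For both actions, let $Q_{1,a}$ be the law on $\{y_1,y_2\}$ with mean $m_{1,a}=O(\epsilon)$. Its variance is $\sigma^2+O(\epsilon)$, and $\KL(P\|Q_{1,a})=O(\epsilon^2)$. Apply Lemma~\ref{lem:needle}. \qed

\section{Eluder Lemmas}\label{app:eluder}

\begin{proof}[Proof of Lemma~\ref{lem:eluder}]
Distribute the points in order among $\lfloor\beta/\epsilon^2\rfloor+1$ lists. When $z_j'$ arrives, the sum of $\min\{k_j^2,\epsilon^2\}$ over some list is less than $\epsilon^2$. No term of that sum is clipped, so $z_j'$ is $\epsilon$-independent of that list. Append it there. No list can grow longer than $d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wide}]
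Let $n$ be the number of wide rounds. In a wide round $t$ there are $(f,s),(f',s')\in\CC_t$ with $|(f-f')(z_t)|>\eta$ and $|b(s)-b(s')|\le\Delta$. Put $e=f_\star-f-b(s)$ and $e'=f_\star-f'-b(s')$. Then $f-f'=e'-e+b(s')-b(s)$, so at every point
\[
\min\{(f-f')^2,\eta^2\}\le3\min\{e^2,\eta^2\}+3\min\{e'^2,\eta^2\}+3\Delta^2.
\]
Sum this over the wide rounds before $t$ and use Proposition~\ref{prop:fine} with $\tau=\eta$. The wide rounds then satisfy the hypothesis of Lemma~\ref{lem:eluder} at scale $\eta$, with $\beta=CL(\rho^2+B_c\eta)+3n\Delta^2$ for a universal $C$. Since $3d\Delta^2/\eta^2=1/3$,
\[
n\le d+CdL(\rho^2+B_c\eta)/\eta^2+n/3.
\]
Rearranging gives $n\lesssim dLV$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Suppose first that $\epsilon>1/(8B_c)$. Offsets then have size less than $\epsilon/2$, so each counted round has some $f\in\G_t$ with $|(f_\star-f)(z_t)|>\epsilon/2$. By~\eqref{eq:coarse} and Lemma~\ref{lem:eluder}, $N\lesssim dL/\epsilon^2\lesssim dLV$.

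From now on let $\epsilon\le1/(8B_c)$ and $N>dLV$, the claim being trivial for smaller $N$. All cells below have level $j$, and $J_\star$ is the one containing $\sigma^2$. Let $\mathcal T$ be the set of counted rounds that are not wide and satisfy $t\ge N/2$. By Lemma~\ref{lem:wide},
\begin{equation}\label{eq:split}
N\lesssim dLV+|\mathcal T|.
\end{equation}

\emph{Step 1: labeling the rounds.} For $t\in\mathcal T$, choose $(f,s)\in\CC_t$ with $|f_\star(z_t)-f(z_t)-b(s)|\in(16\eta,32\eta]$. Let $J$ be the cell of $s$. Let $u$ be a point of $\eta\mathbb Z\cap[-1,1]$ nearest to $f_t^{J_\star}(z_t)-f_t^J(z_t)$. Label the round with $(J,u)$. Since the round is not wide, $I_t(J,J_\star,u,\eta)=1$ and $|f_\star(z_t)-f(z_t)-u|\le3\eta$. Hence
\begin{equation}\label{eq:label}
13\eta\le|u-b(s)|\le35\eta.
\end{equation}
Offsets within a cell differ by at most $\Delta\le\eta$, so each cell occurs with $O(1)$ values of $u$. By Lemma~\ref{lem:var}, every cell that occurs meets $\{s:|c(s-\sigma^2)|\le\bar b(N/2)\}$. By the choice of $j$, either there is only one cell or $|c|2^{-j}>\Delta/4$. So the number of labels is
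\[
\lesssim1+\frac{\sqrt d\;\bar b(N/2)}{\epsilon}\lesssim1+\frac{\sigma}{\epsilon}\sqrt{\frac{dL_0}{N}}.
\]
The last step uses $B_cL/N\le\epsilon/d$, which follows from $N>dLV$.

\emph{Step 2: rounds with a given label.} Fix a label $(J,u)$. Let $t$ be the last round carrying it, and let $(f,s)$ be the pair chosen in that round. Consider any $i<t$ with $I_i(J,J_\star,u,\eta)=1$. This includes all earlier rounds with the same label. Put
\[
e_i=f_\star(z_i)-f_i^J(z_i)-b(s).
\]
Since $f_\star\in\G_i(J_\star)$, the filter ensures that $e_i$ is within $2\eta$ of $u-b(s)$. By~\eqref{eq:label}, all these $e_i$ have the same sign $\varsigma\in\{\pm1\}$, and $11\eta\le|e_i|\le37\eta$. As $B_c\eta\le1/128$, we also have $|ce_i|\le1/3$.

Use (T3) for $(f,s)$ with this filter and $q_s(y)=\varsigma\lambda\psi(y-b(s))$, where $0<\lambda\le1/(32B_c)$. By~\eqref{eq:offset}, the correction $|\alpha|\eta+|\gamma|\eta^2$ is at most $2\lambda\eta$. On the rounds considered, \eqref{eq:moments} gives
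\[
\EE_iX_i\ge\lambda\left(\tfrac23\cdot11\eta-2\eta\right)\ge5\lambda\eta,\qquad\EE_iX_i^2\le C_2\lambda^2(\rho^2+B_c\eta)
\]
for a universal $C_2\ge32$. On all other rounds $X_i=0$. Choose $\lambda=\eta/(C_2(\rho^2+B_c\eta))$. Each round considered then contributes at least $\lambda\eta\gtrsim1/V$ to the left side of~\eqref{eq:pop}. So the number of rounds with this label is $\lesssim1+L_0V\lesssim L_0V$.

\emph{Step 3: solving for $N$.} Combining both steps with~\eqref{eq:split},
\[
N\lesssim dLV+\frac{L_0^{3/2}\sigma\sqrt d\,V}{\epsilon\sqrt N}.
\]
If the first term is the larger, we are done. Otherwise $N^{3/2}\lesssim L_0^{3/2}\sigma\sqrt d\,V/\epsilon$, which is the other term of the claim.
\end{proof}

\begin{lemma}\label{lem:dims}
At every scale, the class~\eqref{eq:class} has eluder dimension at most $d$, and the class~\eqref{eq:product} has eluder dimension $O(kn\log(2k))$.
\end{lemma}

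\begin{proof}
Let $a_1,\dots,a_N$ be a sequence in which each point is independent of its predecessors. For each $i$, some difference $h$ of two functions satisfies $h(a_i)^2>\sum_{l<i}h(a_l)^2$. In particular the points are distinct.

In~\eqref{eq:class}, every nonzero difference has absolute value $b$ on all but at most two actions, for some $b\ge8\epsilon/\sqrt d$. Its absolute value is at most $b+2\epsilon$ everywhere. Taking $i=N$ gives $(N-3)b^2<(b+2\epsilon)^2$. So $N<3+(1+\sqrt d/4)^2\le d$, as $d\ge6$.

In~\eqref{eq:product}, let $\phi_i\in\{0,1\}^{kn}$ be the indicator vector of $a_i$. Differences have the form $h(a_i)=\epsilon\langle\vartheta,\phi_i\rangle$, where $\vartheta$ is an integer vector with $\|\vartheta\|^2\le2k$. Let $W_i=I/(2k)+\sum_{l<i}\phi_l\phi_l^\top$. The witness for $a_i$ has $\langle\vartheta,\phi_i\rangle^2\ge1$, and therefore $\vartheta^\top W_i\vartheta\le2\langle\vartheta,\phi_i\rangle^2$. By the Cauchy--Schwarz inequality, $\phi_i^\top W_i^{-1}\phi_i\ge1/2$. Bounding the determinant by the trace gives
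\[
(3/2)^N\le\frac{\det W_{N+1}}{\det W_1}\le(1+2kN/n)^{kn}.
\]
Thus $x=N/(kn)$ satisfies $(3/2)^x\le1+2k^2x$, and $x\lesssim\log(2k)$.
\end{proof}

\end{document}
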